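# Witness Sampling and the Price of Key-wise Sampling in Hierarchical Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MinMax Sampling summarizes a vector $V$ with $K$ samples so that each value has variance at most $\|V\|_2^2/K$. In an aggregation tree, the ideal would be to pay this variance once per link, computed on the true partial sum. We determine how close sampling can come to this ideal. We consider non-negative data and *key-wise* schemes, in which information about a key travels only in the samples of that key. For trees with $n$ links and depth $H$, the best worst-case ratio of mean squared error to the ideal is $2^{\Theta(\min\{H,\sqrt{\log n}\})}$.

The lower bound uses an explicit 0/1 instance. It allows bias, arbitrary shared randomness, and samples of unlimited length. The upper bound is a new unbiased scheme, Witness Sampling. It uses shared randomness, needs the norms of the partial sums in advance, and meets the link budgets in expectation. In comparison, level-by-level MinMax Sampling has an unbounded ratio on three links. The Count sketch, which is not key-wise, has ratio at most 1 when the budgets are equal.

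**CCS CONCEPTS:** • Theory of computation → Sketching and sampling; Distributed algorithms.

## 1 INTRODUCTION

### 1.1 Background and Motivation

Zhao et al. [1] proposed MinMax Sampling for summing vectors held by many devices. A device sends a value $x$ with probability $x^2/(x^2+C)$, which gives every non-zero value variance $C$. With an expected budget of $K$ samples, $C\le\|V\|_2^2/K$, and no unbiased sampler has a smaller maximum variance.

One of their applications is hierarchical aggregation, where a relay adds the summaries of its children and samples again. They bound the resulting variance by $C+\sum_i C_i$, with one term per link. However, the relay computes its $C$ from a noisy sum, whose norm can far exceed that of the true sum. If each device $v$ knew its true partial sum $S_v$ and had budget $K_v$, the same formula would give at most

$$\Psi=\sum_v \frac{\|S_v\|_2^2}{K_v}. \tag{1}$$

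We call the ratio of the largest mean squared error of a key to $\Psi$ the *overhead*. This paper asks how small the overhead of sampling can be.

### 1.2 Limitations of Prior Art

**Level-by-level sampling:** Optimality on one link does not carry over to the next. We show that the published MinMax scheme has unbounded overhead with two leaves and one relay (Theorem 3.1).

**Independent and consistent sampling:** Iceberg sampling [2] and H-sampling [3] use independent coins and were analyzed for one level. Coordinated sampling [10] uses one coin per key at all devices. On a binary tree, both kinds of coins need polynomially many samples to deliver one dominant key (Corollary 3.4).

**Composable summaries:** Priority sampling [4], VarOpt [5] and mergeable counters [6] have guarantees in terms of the $\ell_1$ norm. Composable sampling also extends to concave functions of the frequencies [7]. The bound (1) calls for squares, and the composable $\ell_2$ samplers that we know of rely on linear sketches [8].

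**Linear sketches:** With equal budgets, the Count sketch [9], hashed independently for each child of the root, has overhead at most 1. It achieves this by mixing keys in shared counters. To our knowledge, the cost of not mixing keys was unknown.

### 1.3 Our Proposed Bound and Algorithm

Suppose a relay hears about a key from only one part of its subtree. The key may be local to that part, and there are too many local keys to forward. So a key that travels far needs a second occurrence as a *witness*. The witness needs witnesses of its own, and the number of occurrences that must be sampled together doubles at every check. On a binary tree of height $h$, checking every $s$ levels costs $2^{h/s}$ in witnesses and $2^s$ in unchecked traffic. Balancing the two costs gives the exponent $\sqrt h$.

Section 3 turns this into a lower bound for all key-wise schemes. Section 4 shows that witnesses also suffice, for every tree and all non-negative values. The difficulty there is to remain exactly unbiased while losing only a constant factor per check, whatever the fan-in and the distribution of values.

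### 1.4 Main Contribution

- We prove that key-wise schemes, biased or not, have worst-case overhead at least $2^{\sqrt{2\log_2N}}/(\log N)^{O(1)}$ on the binary tree with $N$ leaves.
- We propose Witness Sampling. Given shared randomness and the norms $\|S_v\|_2$, it is unbiased and has overhead $2^{O(\min\{H,\sqrt{\log n}\})}$ on non-negative data, for arbitrary expected budgets.
- We prove that this exponent is optimal among key-wise schemes, up to a constant factor, as a function of both $n$ and $H$.

## 2 PRELIMINARY

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$, $H$ | The number of links and the depth of the tree |
| $x_{v,j}$ | The value of key $j$ in device $v$ |
| $S_v$ | The sum of the vectors in the subtree of $v$ |
| $V$, $\hat V$ | The global vector and its estimate |
| $K_v$ | The budget of link $v$, in expected samples |
| $\Psi$ | The ideal variance (1) |

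**Definition 2.1. (Instance)** A rooted tree has a central device at its root and $n$ other devices. Link $v$ joins device $v$ to its parent. The depth is the largest number of links on a path to the root. Each non-root device holds a vector $x_v\in\mathbb R_{\ge0}^m$, and $V=\sum_v x_v$. The *column* of key $j$ is $(x_{v,j})_v$. A *relabeling* permutes the columns among the keys.

**Definition 2.2. (Key-wise scheme)** All devices see a random string $R$. A *sample* consists of a key and an arbitrary payload.

- The samples of key $j$ that device $v$ sends to its parent are a function of $j$, $R$, $x_{v,j}$, and the samples of $j$ received from each child.
- If $x_{v,j}=0$ and $v$ receives no sample of $j$, then it sends none.
- The estimate $\hat V_j$ is a function of $j$, $R$, and the samples of $j$ that reach the root. As in [1], it is 0 if there are none.

**Definition 2.3. (Optimal overhead)** $F(n,H)$ is the infimum of the numbers $F$ with the following property. For every instance with at most $n$ links and depth at most $H$, and all positive budgets, there is a key-wise scheme that, on every relabeling, sends at most $K_v$ expected samples on each link $v$ and satisfies

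$$\max_j E[(\hat V_j-V_j)^2]\le F\,\Psi .$$

**Scope of the model:** A scheme may be tuned to everything about the instance except which key has which column. The model includes Poisson sampling with any preset functions at leaves and relays, such as MinMax$_{\rm opt}$ with preset constants, and any correlation among the coins. It excludes linear sketches. It also excludes thresholds computed from the received samples of other keys. The published hierarchical MinMax scheme uses such thresholds, so we treat it separately.

## 3 LIMITS OF SAMPLING

### 3.1 The Published Scheme

MinMax$_{\rm adp}$ gives a value $x$ the priority $(1/r-1)x^2$, with $r$ uniform in $(0,1)$. It keeps the $K$ values of largest priority and reports each as $x+C/x$, where $C$ is the next priority. The scheme is unbiased, and the variance of a non-zero value equals the expected $K$-th largest priority among the other values [1, Theorems 3.6 and 3.7].

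**Theorem 3.1.** *For every common budget $K\ge2$, level-by-level MinMax$_{\rm adp}$ has unbounded overhead on a tree with two leaves and one relay below the root.*

*Proof.* The first leaf holds $g>K$ keys of value 1. The second holds one other key of value $\sqrt g$, which it sends exactly. Thus $\Psi=4g/K$.

The first leaf sends $K$ equal values $Z$, and $E[Z]=g/K$ by unbiasedness. The minimum of $K$ independent copies of $1/r-1$ has mean $1/(K-1)$. After the relay samples, the large key therefore has variance $E[Z^2]/(K-1)\ge g^2/K^3$. The overhead is at least $g/(4K^2)$. □

### 3.2 All Key-wise Schemes

**The regional instance:** Take a complete $d$-ary tree of height $h$, with $d\ge2$ and $N=d^h$ leaves. Link its top device to the central device, and give every link budget $K$. Only leaves hold data.

For a device $u$, let $\mathbf 1_u$ be the column that is 1 on the leaves of its subtree and 0 elsewhere. Fix an integer $M\ge1$. For each $u$ at height $t$, create $Md^{h-t}$ keys with column $\mathbf 1_u$. The $M$ keys of the top device are called *global*. Each has total $N$.

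Let $v$ have height $t$. The keys created at any one height $t'\le t$ contribute $Md^{h+t}$ to $\|S_v\|_2^2$. Those created at a height $t'>t$ contribute $Md^{h+t}d^{t-t'}$. Hence $\|S_v\|_2^2\le(t+2)Md^{h+t}$. Summing over the $d^{h-t}$ devices at each height gives

$$\Psi\le (h+2)^2\,\frac{MN^2}{K}. \tag{2}$$

Fix a key-wise scheme that meets the budgets on every relabeling. Call a device *active* for a key if it sends at least one sample of it. Let $p(v,u)$ be the probability that $v$ is active for a key with column $\mathbf 1_u$, taken over $R$ and a uniformly random key name. Let $a_t$ be the expected number of active devices at height $t$ for a global key. In particular, $a_h$ is the probability that a global key reaches the root. Put $\kappa=K/M$.

**Lemma 3.2.** *We have $a_h\le\dots\le a_0\le\kappa$. For $1\le s\le t\le h$,*

$$a_{t-s}\ \ge\ 2a_t-\kappa\, d^{-s}. \tag{3}$$

*Proof.* Averaging the budget of link $v$ over all relabelings gives

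$$\sum_u d^{\,h-\mathrm{height}(u)}\,p(v,u)\le\kappa. \tag{4}$$

An active inner device has an active child, so $a_t\le a_{t-1}$. A leaf $i$ behaves in the same way on the global column and on $\mathbf 1_i$. By (4), $p(i,i)\le\kappa/N$, so $a_0\le\kappa$.

Now fix $v$ at height $t$. For the global column, let $L_v$ be the number of its active descendants at height $t-s$. If $v$ is active then $L_v\ge1$, so

$$L_v\ \ge\ 2\cdot\mathbb 1[v\text{ active}]-\mathbb 1[v\text{ active},\ L_v=1].$$

Suppose that $v$ is active and $u$ is its only active descendant at that height. Keep the key name and $R$ fixed, and change the column to $\mathbf 1_u$. Device $u$ sends the same samples, since the data in its subtree are unchanged. The other descendants at that height still send nothing, since their subtrees now hold zeros. Hence $v$ is still active. By (4),

$$\Pr[v\text{ active},\ L_v=1]\le\sum_{\substack{u\text{ below }v\\ \mathrm{height}(u)=t-s}}p(v,u)\le\kappa\, d^{-(h-t+s)}. \tag{5}$$

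Taking expectations and summing over the $d^{h-t}$ choices of $v$ proves (3). □

**Theorem 3.3.** *Consider either of the following cases.*

*(a) $d=2^h$ and $q=h\ge1$.*

*(b) $d=2$, $h\ge3$, and $q$ is the largest integer with $q(q-1)/2+q\lceil\log_2q\rceil\le h$. Thus $q=\sqrt{2h}-O(\log h)$.*

*Then $a_h\le2^{1-q}K/M$. If $K\ge2^q$ and $M=\lceil4K/2^q\rceil$, every key-wise scheme that meets the budgets on all relabelings has overhead at least*

$$\frac{2^q}{10(h+2)^2}$$

*on some relabeling.*

*Proof.* Write (3) as $a_t\le(a_{t-s}+\kappa d^{-s})/2$. Apply it $q$ times, starting at $t=h$, with steps $s_1,\dots,s_q\ge1$ whose sum is at most $h$. This gives

$$a_h\le\kappa\Big(2^{-q}+\sum_{i=1}^q2^{-i}d^{-s_i}\Big).$$

In case (a), take $s_i=1$. In case (b), take $s_i=q-i+\lceil\log_2q\rceil$. In both cases the sum over $i$ is at most $2^{-q}$, which proves the first claim.

For the stated $M$ we get $a_h\le1/2$. So on some relabeling, a global key is estimated as 0 with probability at least $1/2$. Its mean squared error is at least $N^2/2$. Since $M\le5K/2^q$, (2) gives $\Psi\le5(h+2)^2N^2/2^q$. □

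**Generality of the bound (Theorem 3.3):** The proof uses neither unbiasedness nor any limit on payloads. Lemma 3.2 also holds when the columns are drawn independently with the same expected multiplicities. In that version, the rule for key $j$ may even read the true values of all other keys, since these can be counted as part of $R$.

The two customary kinds of coins are much further from the ideal.

**Corollary 3.4.** *Let $d=2$, $M=1$ and $K\ge1$, and suppose $a_h\ge1/2$.*

*(a) If leaves with equal values of a key always agree on whether to send it, then $K\ge N/2$.*

*(b) If the leaves ignore key names and use independent coins, then $K=\Omega(N^{1/3})$.*

*Proof.* In (a), all $N$ leaves are active whenever the top device is. So $K\ge a_0\ge N/2$.

In (b), we may assume $8K\le N$. Choose $t$ with $4K\le2^t<8K$. A device at height $t$ has two or more active leaves with probability at most $(2^tK/N)^2$. Using (5) with $s=t$,

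$$\tfrac12\le a_t\le K2^{-t}+2^tK^2/N\le\tfrac14+8K^3/N. \qquad\square$$

## 4 WITNESS SAMPLING

We describe the scheme for one key and omit the key index. We first define it on an auxiliary forest of small height, and then place that forest in an arbitrary network.

### 4.1 Sampling on a Bundle Forest

A *bundle forest* is a rooted forest whose nodes, called bundles, have positive weights $B_b$. The weights of the children of $b$ sum to at most $B_b$. Each leaf bundle holds one non-negative value.

Let $S_b$ be the sum of the values in the subtree of $b$, and let $\rho_b=S_b/B_b$ be its *density*. For a child $c$ of $b$, put $w_c=B_c/B_b$. Then $\sum_cw_c\le1$ and $\rho_b=\sum_cw_c\rho_c$.

**Probes:** For each integer $\ell$, an *$\ell$-probe* of $b$ is a random object drawn independently of the data. We call $\ell$ its level. Given the data, a probe may *fire*. It has a value $Y\ge0$, which is 0 if it does not fire.

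If $b$ is a leaf, the probe fires when $2^\ell\le\rho_b<2^{\ell+1}$, and then $Y=\rho_b/2^\ell$. Otherwise the probe is defined as follows.

1. For each child $c$ and each $k\ge\ell$, it contains a Poisson number of independent $k$-probes of $c$, with mean $w_c2^{k-\ell}$. These numbers are independent. We call the contained probes *sub-probes*.
2. Each sub-probe of level $k>\ell$ is independently *marked* with probability $1/2$.
3. The probe fires if at least three sub-probes fire.
4. A fired sub-probe is *kept* if its level is $\ell$, or if at most one *other* fired sub-probe is marked. If the probe fires, $Y$ is the sum of the kept values.

**Example of a probe:** Suppose four sub-probes fire. One has level $\ell$ and value 1.5. Two are marked and have values 1.2 and 1.0. The fourth has a level above $\ell$ and is unmarked. The fourth sees two other marked sub-probes and is dropped. The rest are kept, so $Y=3.7$.

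**Intuition behind probes:** Step 3 demands two witnesses, which makes firing unlikely when $2^\ell$ is far above the density. The marked sub-probes simulate a probe of the next level. Step 4 uses them to drop a value when the next level would also have found witnesses for it. The probabilities of counting a value at the different levels then sum to one, although no device knows them.

For an $\ell$-probe of $b$, let $f_b(\ell)$ be its firing probability, $e_b(\ell)=E[Y]$ and $y_b(\ell)=E[Y^2]$. Put $\lambda_b=\sum_\ell2^\ell f_b(\ell)$.

**Lemma 4.1.** *There is an absolute constant $\Gamma\ge1$ such that every bundle $b$ of height at most $t$ satisfies:*

*(i) $\sum_\ell2^\ell e_b(\ell)=\rho_b$.*

*(ii) $\lambda_b\le2^t\rho_b$ and $\sum_\ell4^\ell f_b(\ell)\le4^t\rho_b^2$.*

*(iii) $\sum_\ell2^\ell y_b(\ell)\le4\Gamma^t\lambda_b$ and $\sum_\ell y_b(\ell)\le4\Gamma^t$.*

*Proof.* We use induction on $t$. A leaf of positive density fires at exactly one level, where $2^\ell\le\rho_b$ and $Y<2$. All claims follow for it. A leaf of density zero never fires.

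Let $b$ be an inner bundle. A bar denotes the weighted sum over its children. For example, $\bar f(k)=\sum_cw_cf_c(k)\le1$ and $\bar\lambda=\sum_cw_c\lambda_c$. If $\bar\lambda=0$, no sub-probe fires, (i) for the children gives $\rho_b=0$, and all claims hold. Assume $\bar\lambda>0$ and put $z_\ell=\bar\lambda/2^\ell$.

In an $\ell$-probe, let $A$ count the fired sub-probes and $A'$ the fired marked ones. Then $A$ is Poisson with mean

$$\mu_\ell=\sum_{k\ge\ell}2^{k-\ell}\bar f(k),\qquad z_\ell-1\le\mu_\ell\le z_\ell. \tag{6}$$

The bounds hold because the sum over all $k$ is $z_\ell$, and the terms with $k<\ell$ total at most 1. By thinning, $A'$ is Poisson with mean $\mu_{\ell+1}$ and is independent of $A-A'$.

We use the Mecke formula [12]. For a Poisson process $\Pi$ with intensity $\nu$ and a non-negative function $\phi$,

$$E\sum_{\xi\in\Pi}\phi(\xi,\Pi-\xi)=\int E\,\phi(\xi,\Pi)\,d\nu(\xi).$$

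Here the points $\xi$ are the sub-probes. From the viewpoint of one sub-probe, the counts of the others thus have the law of $(A,A')$.

*Mean.* Let $\pi_\ell=\Pr[\mathrm{Poisson}(\mu_\ell)\ge2]$. A fired sub-probe of level $\ell$ contributes its value when at least two others fire, which has probability $\pi_\ell$. One of level $k>\ell$ contributes with probability

$$\Pr[A\ge2,\ A'\le1]=\pi_\ell-\pi_{\ell+1},$$

since $A'\le A$. All terms are non-negative, so we may exchange sums:

$$\sum_\ell2^\ell e_b(\ell)=\sum_k2^k\bar e(k)\Big(\pi_k+\sum_{\ell<k}(\pi_\ell-\pi_{\ell+1})\Big).$$

By (6), $\pi_\ell\to1$ as $\ell\to-\infty$, so the bracket equals 1. The right side is then $\sum_cw_c\rho_c=\rho_b$. This proves (i).

*Firing probability.* Put $\theta=\bar\lambda/6^{1/3}$. We have $f_b(\ell)=\Pr[A\ge3]\le\mu_\ell^3/6$, and hence $f_b(\ell)\le\min\{1,(\theta/2^\ell)^3\}$. Splitting the sums at $2^\ell=\theta$ gives

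$$\lambda_b\le2\theta+\tfrac43\theta\le2\bar\lambda,\qquad \sum_\ell4^\ell f_b(\ell)\le\tfrac43\theta^2+2\theta^2\le2\bar\lambda^2 .$$

Since $\bar\lambda\le2^{t-1}\rho_b$, this proves (ii).

We also need a lower bound on $\lambda_b$. If $2^\ell\le\bar\lambda/4$, then $\mu_\ell\ge3$ and $f_b(\ell)\ge1/2$. These powers $2^\ell$ sum to at least $\bar\lambda/4$. Therefore

$$\lambda_b\ge\bar\lambda/8. \tag{7}$$

*Second moment.* Write $Y=Y_0+Y_1$, where $Y_0$ comes from the sub-probes of level $\ell$ and $Y_1$ from the others. The number of fired sub-probes of level $\ell$ is Poisson with mean $\bar f(\ell)\le1$. Cauchy–Schwarz and the Mecke formula give

$$E[Y_0^2]\le(1+\bar f(\ell))\,\bar y(\ell)\le2\bar y(\ell).$$

In the same way,

$$E[Y_1^2]\le\gamma_\ell\sum_{k>\ell}2^{k-\ell}\bar y(k),\qquad \gamma_\ell=E\big[(1+A)\,\mathbb 1[A\ge2,\ A'\le1]\big].$$

Put $\bar P=\sum_k2^k\bar y(k)$. Using $Y^2\le2Y_0^2+2Y_1^2$, we obtain

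$$y_b(\ell)\le4\bar y(\ell)+2\gamma_\ell2^{-\ell}\bar P. \tag{8}$$

For all $\ell$, we have $\gamma_\ell\le\frac32E[A(A-1)]\le\frac32z_\ell^2$. If $z_\ell\ge2$, then $\mu_{\ell+1}\ge z_\ell/2-1\ge0$, and independence gives

$$\gamma_\ell\le E[2+A-A']\cdot\Pr[A'\le1]\le(2+z_\ell)\,\frac{z_\ell}{2}\,\exp(1-z_\ell/2).$$

The numbers $z_\ell$ form a geometric progression of ratio 2. The two bounds therefore show that $\sum_\ell(1+z_\ell)\gamma_\ell\le c_0$ for an absolute constant $c_0$. Set $\Gamma=8(4+2c_0)$.

By induction, $\bar P\le4\Gamma^{t-1}\bar\lambda$ and $\sum_\ell\bar y(\ell)\le4\Gamma^{t-1}$. Summing (8) with weights $2^\ell$ and using (7),

$$\sum_\ell2^\ell y_b(\ell)\le(4+2c_0)\bar P\le4\Gamma^t\lambda_b .$$

Summing (8) without weights and using $2^{-\ell}=z_\ell/\bar\lambda$,

$$\sum_\ell y_b(\ell)\le16\Gamma^{t-1}+2c_0\bar P/\bar\lambda\le4\Gamma^t .$$

This proves (iii). □

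**Estimator:** Suppose the forest has height at most $T$, and put $\alpha=4^{-T}$. For each top bundle $b$ and each integer $\ell$, independently draw a Poisson number of $\ell$-probes of $b$, with mean $\alpha B_b4^\ell$. The estimate $\hat V$ is the sum of $Y/(\alpha2^\ell)$ over these probes.

**Lemma 4.2.** *The estimate $\hat V$ is unbiased for the sum of all values, and*

$$\mathrm{Var}[\hat V]\le4(4\Gamma)^T\sum_{\text{top }b}B_b .$$

*For every bundle $b$, the expected number of its fired probes is at most $S_b^2/B_b$.*

*Proof.* A top bundle contributes a sum over a Poisson process. By Lemma 4.1, its mean is $B_b\sum_\ell2^\ell e_b(\ell)=S_b$. Its variance is

$$\frac{B_b}{\alpha}\sum_\ell y_b(\ell)\le4(4\Gamma)^TB_b .$$

The contributions of different top bundles are independent.

A bundle $b$ at distance $s$ from its top bundle has, in expectation, $2^s\alpha B_b4^k$ probes of level $k$. This follows by induction on $s$ from

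$$\sum_{\ell\le k}2^s\alpha B_b4^\ell\cdot w_c2^{k-\ell}=2^{s+1}\alpha B_c4^k .$$

Each such probe fires with probability $f_b(k)$, independently of how many were drawn. The height of $b$ is at most $T-s$. By Lemma 4.1(ii), the expected number that fire is at most $2^s\alpha B_b4^{T-s}\rho_b^2\le S_b^2/B_b$. □

### 4.2 Sampling on an Arbitrary Tree

**Theorem 4.3.** *Fix a tree with $n\ge2$ links and depth $H$, and numbers $C_v>0$ known to all devices. There is an unbiased key-wise scheme, using shared randomness, with the following guarantees on every non-negative input. Link $v$ carries at most $S_{v,j}^2/C_v$ samples of key $j$ in expectation, and*

$$\mathrm{Var}[\hat V_j]\le2^{O(\min\{H,\sqrt{\log n}\})}\sum_vC_v .$$

*Proof.* We build a bundle forest from the bottom of the network upward, without looking at the data. Each device takes the bundles passed up by its children and creates one leaf bundle for its own value. It merges some bundles by giving them new parents, and passes up all bundles that have no parent yet. Bundles that reach the central device are the top bundles. We will ensure that

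$$\text{every bundle passed over link } v \text{ has weight at least } C_v. \tag{9}$$

The string $R$ specifies all probes and gives each a label. The device that creates a bundle evaluates its probes. For each fired probe it emits the sample (key, label, $Y$). The sample is forwarded to the device that creates the parent bundle, or to the central device if there is no parent. Evaluating an inner probe needs only its fired sub-probes, and nothing fires on zero data. So the scheme is key-wise.

The bundles passed over link $v$ partition the values in the subtree of $v$. By Lemma 4.2, (9) and non-negativity, the expected load of key $j$ is at most

$$\sum_b S_b^2/B_b\le\Big(\sum_bS_b\Big)^2\Big/C_v=S_{v,j}^2/C_v .$$

It remains to choose the merges. Let $\bar C=\frac1n\sum_vC_v$. We give two constructions and use the better one.

*Shallow trees.* Device $v$ gives its leaf bundle weight $C_v+\bar C$. It merges all its bundles into one, whose weight is the sum of their weights. Then (9) holds, the height is at most $H$, and the top weights sum to $2\sum_vC_v$. By Lemma 4.2, the variance is at most $8(4\Gamma)^H\sum_vC_v$.

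*Deep trees.* Let $T=\lceil\sqrt{\log_2n}\rceil$ and $D=2^T$. A bundle of *class* $t$ has weight $\bar CD^t$. Let $t_v$ be the smallest integer $t\ge0$ with $\bar CD^t\ge C_v$. Then $\bar CD^{t_v}\le\bar C+DC_v$. Also $t_v\le T$, because $C_v\le n\bar C\le D^T\bar C$. Device $v$ proceeds as follows.

1. While it has $D$ bundles of the same class $t<t_v$, it merges them into one of class $t+1$.
2. It merges the remaining bundles of class below $t_v$, if any, into one of class $t_v$. Their total weight is at most $(D-1)\bar C\sum_{t<t_v}D^t<\bar CD^{t_v}$, so this is a valid merge.
3. It creates its leaf bundle with class $t_v$.

Now (9) holds. A parent has a higher class than each of its children, so the forest has height at most $T$. Step 1 preserves the total weight of the parentless bundles, and steps 2 and 3 each add at most $\bar CD^{t_v}$. The top weights therefore sum to at most $2(D+1)\sum_vC_v$. By Lemma 4.2, the variance is at most

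$$8(2^T+1)(4\Gamma)^T\sum_vC_v. \qquad\square$$

**Size of a sample:** A sample has a key and one real value, as in [1], plus a label. Let $x_{\max}$ be the largest input value. All weights are at least $\bar C$, and levels never decrease from a probe to its sub-probes. So only probes with $2^\ell\le x_{\max}/\bar C$ can fire. By the count in Lemma 4.2, there are at most $n^{O(1)}x_{\max}^2/\bar C$ of these in expectation. Numbering probes by increasing level gives labels of expected length $O(\log(n+x_{\max}^2/\bar C))$.

**Theorem 4.4.** *Whenever $\min\{H,\sqrt{\log n}\}$ exceeds an absolute constant, the optimal overhead of key-wise schemes on non-negative data satisfies*

$$F(n,H)=2^{\Theta(\min\{H,\sqrt{\log n}\})}.$$

*Proof.* For the upper bound, discard subtrees whose data are all zero, and apply Theorem 4.3 with $C_v=\|S_v\|_2^2/K_v$. (If only one link remains, the shallow construction applies unchanged.) These numbers are invariant under relabeling. Summing over keys, link $v$ carries at most $K_v$ samples in expectation, and $\sum_vC_v=\Psi$.

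For the lower bound, apply Theorem 3.3(a) with

$$h=\min\{H-1,\ \lfloor\sqrt{\log_2(n/2)}\rfloor\}.$$

That tree has depth $h+1\le H$ and at most $2^{h^2+1}\le n$ links. So $F(n,H)\ge2^h/(10(h+2)^2)$. □

**Limitations of Witness Sampling:** Our results concern accuracy per sample. We do not claim the fast computation or the on-the-fly budget changes of MinMax$_{\rm adp}$. The constants are large, and we report no experiments.

## 5 APPLICATIONS

**Two-level aggregation:** The hierarchical experiment of [1] aggregates packet counts over a tree of depth 2. On every such tree, Witness Sampling has constant overhead, for any fan-in and any number of keys. Theorem 3.1 shows that level-by-level MinMax$_{\rm adp}$ has no such bound.

**Finding the most frequent key:** Take the binary regional instance with $M=1$. The global key has total $N$, every other key has total at most $N/2$, and $\|V\|_2^2=(h+1)N^2$. A Count sketch with $O(h)$ rows of $O(h)$ counters identifies the global key with high probability [9]. That is $O(\log^2N)$ counters per link. By Theorem 3.3(b), a key-wise scheme needs

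$$K\ge2^{\sqrt{2\log_2N}}/(\log N)^{O(1)}$$

merely to bring this key to the root with probability $1/2$. The gap between key-wise sampling and sketching is therefore larger than any power of $\log N$.

**Extensions of Witness Sampling:** Theorem 4.3 accepts any constants $C_v$. In particular, one may use the exact MinMax constants of the true partial sums, when they are positive. These are defined by $\sum_jS_{v,j}^2/(S_{v,j}^2+C_v)=K_v$. Link $v$ then carries at most $\sum_j\min\{1,S_{v,j}^2/C_v\}\le2K_v$ distinct keys in expectation, although a heavy key may use many samples.

Signed data can be split into positive and negative parts and sampled independently. The guarantees then hold with twice the variance and with $S_v$ defined from absolute values. We claim no gain from cancellation.

## 6 RELATED WORK

**Sampling algorithms:** The closest works are MinMax Sampling [1], Iceberg sampling [2] and H-sampling [3]. Their optimality results concern a single level. The benchmark (1) comes from Theorem 3.2 and the hierarchical analysis of [1]. Huang et al. [13] sample over trees for quantiles. Composable samplers and mergeable summaries [4–8] either have other error guarantees or mix keys through sketches.

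**Multi-hop compression:** Yang, Grover and Kar [14] show that distortion accumulates over the links of a tree for Gaussian sources. Marsit [15] and DynamiQ [16] address the damage done by repeated quantization in all-reduce. These works measure the error of dense vectors, whereas we bound the error of every key under a sample budget.

**Borrowed techniques:** Judging a sample by the *other* samples is the idea behind the unbiasedness of priority sampling [4]. Removing bias by a telescoping sum over coupled levels is familiar from multilevel Monte Carlo [11]. Merging bundles like the digits of a counter follows Bentley and Saxe [17]. Lemma 3.2 uses a standard indistinguishability step. The regional instance, the doubling inequality (3), and the recursive probes with constant loss per merge are, to our knowledge, new.

## 7 CONCLUSION

We determined how far the hierarchical guarantee of MinMax Sampling can be improved by key-wise sampling of non-negative data. With shared randomness and known norms, Witness Sampling achieves constant overhead at constant depth, and overhead $2^{O(\sqrt{\log n})}$ on every tree. No key-wise scheme improves the worst-case exponent by more than a constant factor. The exact constant in the exponent remains open, as does achieving the bound without knowing the norms in advance.
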